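# On the existence of a closed form for the weighted ridge penalized Gaussian likelihood precision matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $p\ge3$ penalized variables, we show that the weighted ridge penalized Gaussian likelihood estimator can be written using radicals and $p$ by $p$ eigendecompositions if and only if its weight matrix has rank one. Otherwise, an exact formula for even one entry requires a larger eigenvalue problem. Its size is at least $2^p$ when the diagonal is penalized, and at least $(p/2)^{p/2}$ for the usual off-diagonal penalty. For almost all weights we find the minimal size exactly: it is a ratio of two volumes and grows like $(\pi/2+o(1))^{p^2/2}$.

**AMS subject classifications:** Primary 62H12; secondary 62R01, 12F10.

**Keywords and phrases:** Algebraic degree, Galois group, precision matrix, ridge penalty.

## 1. Introduction

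We write $\mathbb S^p$, $\mathbb S^p_+$, and $\mathbb S^p_{\mathbb C}$ for the real symmetric, positive definite, and complex symmetric $p$ by $p$ matrices, and put $N=p(p+1)/2$. The transpose of $A$ is $A'$, the entrywise product is $A\circ B$, and $\langle A,B\rangle=\mathrm{tr}(AB)$. For $A\in\mathbb S^p$, $\|A\|_*$ is the sum of the absolute values of the eigenvalues. The field of rational functions of the entries of a symmetric matrix $S$ is $\mathbb C(S)$.

Given a sample covariance matrix $S$, the weighted ridge estimator of the precision matrix is

$$\hat\Omega_\lambda(M)=\arg\min_{\Omega\in\mathbb S^p_+}\Big\{\mathrm{tr}(\Omega S)-\log\det\Omega+\frac\lambda2\sum_{i,j}m_{ij}\omega_{ij}^2\Big\},\tag{1}$$

where $\lambda>0$ and $M\in\mathbb S^p$ has non-negative entries. The common choices are $M_{\rm all}$, whose entries all equal one, and $M_{\rm off}=M_{\rm all}-I$. We assume throughout that no row of $M$ is zero. Variables with zero rows can be profiled out, which replaces $S$ by a Schur complement.

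Witten and Tibshirani (2009) solved (1) for $M_{\rm all}$ with one eigendecomposition; see also van Wieringen and Peeters (2016). Rothman and Forzani (2014) characterized when (1) has a solution for general $M$, as part of their study of bridge penalties. They closed by describing an iterative algorithm for (1) that performed poorly for banded weights at intermediate $\lambda$. Van Wieringen (2019) later developed an iterative algorithm for entrywise weights. To our knowledge, it has not been asked whether iteration is needed, or whether other weights also admit a formula.

Questions of this kind have been studied for related problems. The maximum likelihood estimator in the four-cycle Gaussian graphical model is not expressible by radicals (Drton, Sturmfels and Sullivant, 2009, Section 2.1). Critical points have been counted for generic linear concentration models (Sturmfels and Uhler, 2010; Manivel et al., 2020; Cid-Ruiz, 2020) and for weighted low-rank approximation (Ottaviani, Spaenlehauer and Sturmfels, 2014).

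Neither kind of result would settle our question. The estimator $\hat\Omega_\lambda(M_{\rm all})$ has a closed form, yet it is one of $2^p$ critical points and its formula uses eigenvalues, not just radicals. We therefore allow eigendecompositions and ask how large they must be. We determine all weight matrices for which size $p$ suffices, and the exact size required for almost all weights.

## 2. Properties of the estimator

### 2.1. Existence of a closed form

For $S\in\mathbb S^p_+$, the estimator exists, is analytic in $S$, and solves

$$S=\Omega^{-1}-\lambda M\circ\Omega.\tag{2}$$

Let $d(M)$ be the number of solutions of (2) in $\mathbb S^p_{\mathbb C}$ for generic $S$, and let $G(M)$ be their Galois group over $\mathbb C(S)$. By rescaling, neither depends on $\lambda$.

**Definition.** A function $f$ of $S$ has a *formula of order $k$* if there are fields $\mathbb C(S)=F_0\subset\dots\subset F_m$ of meromorphic germs at some point of $\mathbb S^p_+$ such that $f\in F_m$ and $F_{j+1}=F_j(u_j)$. Each $u_j$ must be a root of a non-zero polynomial of degree at most $k$ over $F_j$, or a radical, exponential, or logarithm of an element of $F_j$.

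Such a formula may use arbitrary constants and any finite number of nested $k$ by $k$ eigendecompositions, and it need only hold on a small open set. The notion comes from Galois theory; compare Khovanskii (2014) and the Galois width of Duff (2025).

Let $\mathcal E$ be the graph on $\{1,\dots,p\}$ that joins $i$ and $j$ when $m_{ij}^2>m_{ii}m_{jj}$. A matching $\mu$ is a possibly empty set of disjoint edges of $\mathcal E$. Let $u(\mu)$ count the indices $i$ that are not covered by $\mu$ and have $m_{ii}>0$. Define

$$K(M)=\sum_\mu 2^{|\mu|+u(\mu)}.$$

**Theorem 1.** *Suppose that $p\ge3$.*

*(i) If $M$ has rank one, every entry of $\hat\Omega_\lambda(M)$ has a formula of order $p$.*

*(ii) If $M$ has rank at least two, no entry of $\hat\Omega_\lambda(M)$ has a formula of order less than $K(M)$. Moreover, $K(M)\ge2p-1$.*

All proofs are in Appendix A. The formula in (i) is that of Witten and Tibshirani (2009) applied to rescaled variables. Thus, up to rescaling, theirs is the only case that $p$ by $p$ eigendecompositions can solve. Part (ii) makes no genericity assumption on $M$.

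**Corollary 1.** *Suppose that $p\ge3$. A formula for any entry of $\hat\Omega_\lambda(M)$ has order at least*

*(i) $2^p$, if $\min_j m_{jj}>0$ and $M$ has rank at least two;*

*(ii) $\sum_{j=0}^{\lfloor p/2\rfloor}p!/\{j!(p-2j)!\}\ge(p/2)^{p/2}$, if $M=M_{\rm off}$;*

*(iii) $3^{\lfloor p/2\rfloor}$, if $m_{ij}=1(|i-j|>k)$ and $0\le k<\lfloor p/2\rfloor$.*

By (i), perturbing a single weight of $M_{\rm all}$ raises the required order from at most $p$ to at least $2^p$. The bound in (ii) is $133{,}651$ when $p=10$. In (iii), both ends of the solution path are rational in $S$: they are $S^{-1}$ and the maximum likelihood estimator in a chordal graphical model. Every $\lambda$ in between requires exponential order.

The next example shows that Theorem 1(ii) is attained for every $p\ge3$.

**Example 1.** Penalize only the off-diagonal entries in the first row and column. Put $D=\lambda\,\mathrm{diag}(m_{12},\dots,m_{1p})$, $s=(s_{12},\dots,s_{1p})'$, and $T=[s_{ij}]_{i,j\ge2}$. By (2), $\hat\Omega^{-1}$ is obtained from $S$ by replacing $s$ with $T(T+\omega D)^{-1}s$, where $\omega=\hat\omega_{11}$ satisfies

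$$\omega\{s_{11}-s'(T+\omega D)^{-1}T(T+\omega D)^{-1}s\}=1 .$$

Clearing denominators gives an equation of degree $2p-1=K(M)$.

### 2.2. The exact order for almost all weights

A formula of order $d(M)$ always exists. Typically nothing better does.

**Theorem 2.** *Suppose that $p\ge3$, and fix the set of unpenalized indices. For Lebesgue almost all positive values of the other weights, $G(M)$ is the full symmetric group on the $d(M)$ solutions, and the least order of a formula for any entry of $\hat\Omega_\lambda(M)$ is $d(M)$.*

**Theorem 3.** *Every weight matrix satisfies $d(M)\le d_p$, where*

$$d_p=\frac{\mathrm{vol}\{A\in\mathbb S^p:\|A\|_*\le1\}}{\mathrm{vol}\{A\in\mathbb S^p_+:\|A\|_*\le1\}}.$$

*Equality holds for almost all $M$ with positive entries, and $d_p^{2/p^2}\to\pi/2$ as $p\to\infty$.*

For almost all weights, the least order is therefore the reciprocal of the probability that a uniform draw from the trace norm ball is positive definite. For example, $d_3=28$ and $d_4=204$.

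The number $d_p$ is the degree of the variety of pairs $(\Omega,\Omega^{-1})$. Manivel et al. (2020) and Cid-Ruiz (2020) computed the multidegrees of its projective analogue. We obtain the volume expression by the method of Kazarnovskii (1987) and Brion (1989).

## 3. Discussion

Our bounds concern exact formulas on open sets of sample covariance matrices. They do not limit numerical algorithms for the convex problem (1), and they do not cover formulas valid only for singular $S$. We have not determined whether $G(M)$ is the full symmetric group for *every* $M$ of rank at least two. If it is, the bound $K(M)$ in Theorem 1 improves to $d(M)$.

## Appendix A: Proofs

Take $\lambda=1$, write $L(H)=M\circ H$, and let $\Sigma$ always denote $\Omega^{-1}$. Multiplying $\Omega$ and $S$ by $\sqrt{-1}$ and $-\sqrt{-1}$ turns (2) into $\Psi(\Omega)=S$, where

$$\Psi(\Omega)=\Sigma+L(\Omega).$$

This changes neither $d(M)$ nor $G=G(M)$. The derivative of $\Psi$ is $-J_\Omega$, where

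$$J_\Omega(H)=\Sigma H\Sigma-L(H).$$

Both $L$ and $J_\Omega$ are self-adjoint, and $L$ is positive semidefinite on $\mathbb S^p$. Call $\Omega$ *regular* if $J_\Omega$ is invertible. Outside a hypersurface $\mathcal D$ of values of $S$, the map $\Psi$ is a covering with $d(M)$ sheets. Its monodromy group equals $G$ (Harris, 1979), and it is transitive because the domain is irreducible.

As in Harris (1979), we look for a transposition in $G$. The difficulty is to find one for every $M$ of rank at least two. We do so using positivity.

For $\Omega\in\mathbb S^p_+$, let $\rho(\Omega)$ be the maximum of $\langle H,L(H)\rangle/\langle H,\Sigma H\Sigma\rangle$ over non-zero $H\in\mathbb S^p$. It is the largest eigenvalue of $H\mapsto\Omega L(H)\Omega$, and $\rho(t\Omega)=t^2\rho(\Omega)$. This map has the same non-zero eigenvalues as $Y\mapsto L(\Omega Y\Omega)$ acting on matrices supported on the penalized indices. When $\Omega$ has positive entries, the latter map has a positive matrix. By the Perron–Frobenius theorem, $\rho(\Omega)$ is then simple and has an eigenvector $H=\Omega Y\Omega$ with positive entries. Hence

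$$\mathcal R=\{\Omega\in\mathbb S^p_+:\ \min_{i,j}\omega_{ij}>0,\ \rho(\Omega)=1\}$$

is a connected real analytic hypersurface. On $\mathcal R$, the map $J_\Omega$ is positive semidefinite with kernel spanned by $H$.

The derivative of $\det J_\Omega$ in the direction $H$ is a non-zero multiple of $\mathrm{tr}\{(\Sigma H)^3\}=\mathrm{tr}\{(L(H)\Omega)^3\}>0$. So $\Psi$ has a fold at each point of $\mathcal R$: in local holomorphic coordinates it is $(t,y)\mapsto(t^2,y)$. The Zariski closures $\bar{\mathcal R}$ of $\mathcal R$ and $\mathcal B$ of $\Psi(\mathcal R)$ are irreducible hypersurfaces. The image of any non-empty open subset of $\mathcal R$ is Zariski dense in $\mathcal B$.

At a point of $\mathcal R$ we sometimes use *adapted coordinates*. Choose a real $C$ with $\Omega=CC'$ and $H=C\,\mathrm{diag}(\nu_1,\dots,\nu_p)\,C'$. Transform the argument of $\Psi$ by $X\mapsto C^{-1}X(C')^{-1}$ and its value by $S\mapsto C'SC$. This replaces $L$ by $X\mapsto C'L(CXC')C$, which is still real, self-adjoint, and positive semidefinite. At the chosen point we then have

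$$\Omega=I,\qquad L(H)=H=\mathrm{diag}(\nu_1,\dots,\nu_p),\qquad J_\Omega=\mathrm{id}-L .$$

**Lemma 1.** *Suppose that $M$ has rank at least two. On a non-empty open subset of $\mathcal R$:*

*(a) no two non-zero eigenvalues of $\Sigma H$ sum to zero;*

*(b) if $\Delta\in\mathbb S^p_{\mathbb C}$ and $L(H)\Delta=0$, then $L(\Delta)=0$.*

*Proof of Lemma 1.* Let $\mathcal I$ be the $N$-dimensional real manifold of pairs $(\Omega,H)$ with $\Omega\in\mathcal R$ and $0\ne H\in\ker J_\Omega$. Locally it is the zero set of $(\Omega,H)\mapsto J_\Omega(H)$. This map is a submersion there, since varying $H$ gives $H^\perp$ and scaling $\Omega$ gives $\Sigma H\Sigma\notin H^\perp$. Let $\pi(\Omega,H)=H$, and restrict to a non-empty open subset of $\mathcal I$ on which the rank of $d\pi$ and the rank $r$ of $H$ are constant.

For (a), fix a point and use adapted coordinates. The kernel of $d\pi$ is identified with $\mathcal K=\{X\in\mathbb S^p:XH+HX=0\}$. Let $\mathcal T$ be the image of $d\pi$.

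With $S=\Psi(\Omega)$, the form $\langle H,dS\rangle=-\langle J_\Omega(H),d\Omega\rangle$ vanishes on $\mathcal I$. So does its exterior derivative, which gives $\langle\dot H_1,\dot S_2\rangle=\langle\dot H_2,\dot S_1\rangle$ for any two tangent vectors. By the constant rank theorem, the image of $d\pi$ equals $\mathcal T$ at all nearby points of the same fiber of $\pi$. Therefore $\dot S\in\mathcal T^\perp$ along any short curve in that fiber. In particular, $J_\Omega(\mathcal K)\subset\mathcal T^\perp$. Since $H\notin\mathcal K$, the map $J_\Omega$ is injective on $\mathcal K$, and comparing dimensions gives $J_\Omega(\mathcal K)=\mathcal T^\perp$.

Suppose that $\nu_1=-\nu_2\ne0$. Put $X=e_1e_2'+e_2e_1'$ and $P=X^2$. Then $e^{-\theta X}He^{-\theta X}=H$, so $(e^{\theta X},H)$ lies in the fiber for small $\theta$. The second derivative of $S$ along this curve at $\theta=0$ is $P+L(P)$, and it lies in $\mathcal T^\perp$. Thus

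$$P+L(P)=Y-L(Y)\quad\text{for some }Y\in\mathcal K .$$

We have $\langle P,Y\rangle=0$ because $y_{11}=y_{22}=0$. Taking the inner product of the display with $Y$ gives $\langle L(P),Y\rangle=\langle Y,J_\Omega(Y)\rangle\ge0$. Taking it with $P$ gives

$$0<\langle P,P\rangle+\langle P,L(P)\rangle=-\langle L(P),Y\rangle\le0 .$$

This contradiction proves (a).

For (b), return to the original coordinates. There is nothing to prove if $r=p$, so let $r<p$. By (a), $\dim\mathcal K=(p-r)(p-r+1)/2$, which is the codimension of the manifold of rank $r$ matrices. Hence $\pi$ is a submersion into that manifold. After shrinking our open set, we may assume that the range $W$ of $H$ projects bijectively onto every set of $r$ coordinates.

Since $L(H)=\Sigma H\Sigma$ on $\mathcal I$, the map $L$ sends all rank $r$ matrices near $H$ to rank $r$ matrices. Let $Z=\ker L(H)\subset\mathbb R^p$. For $y\in W$ and $z\in\mathbb R^p$, the matrix $yz'+zy'$ is tangent to the rank $r$ matrices at $H$. Its image under $L$ is tangent at $L(H)$, so $x'L(yz'+zy')x=0$ for $x\in Z$. As $z$ is arbitrary,

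$$x\circ\{M(x\circ y)\}=0\qquad(x\in Z,\ y\in W).\tag{3}$$

Let $\alpha$ be the union of the supports of the vectors in $Z$, and let $Z^\circ$ be the orthogonal complement of $Z$ in $\mathbb R^\alpha$. Then $\dim Z^\circ=|\alpha|-p+r\le r$, and $Z^\circ$ contains no coordinate vector. A generic $x\in Z$ has support $\alpha$, so (3) implies that $w\circ W\subset Z^\circ$ for every $w$ in the column space of $M_{\alpha\alpha}$, padded with zeros.

Suppose that such a $w$ is non-zero. If it had at most $r$ non-zero entries, $w\circ W$ would contain a coordinate vector. So it has more, and $\dim(w\circ W)=r$. This forces $|\alpha|=p$ and $w\circ W=Z^\circ$. All non-zero vectors in the column space of $M$ then have the same support, which is impossible in a space of dimension at least two. Hence $M_{\alpha\alpha}=0$. If $L(H)\Delta=0$, then $\Delta$ is supported on $\alpha\times\alpha$, so $L(\Delta)=0$. □

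**Lemma 2.** *Suppose that $M$ has rank at least two. The monodromy of a small loop around a generic point of $\mathcal B$ is a transposition. The two solutions it exchanges differ in every entry, as functions of $S$.*

*Proof of Lemma 2.* Choose $\Omega_1$ in the open set of Lemma 1 such that $S_1=\Psi(\Omega_1)$ is a smooth point of $\mathcal D$, and let $H$ span $\ker J_{\Omega_1}$. Take local coordinates $(t,y)$ centered at $S_1$ in which $\mathcal D=\mathcal B=\{t=0\}$. The tangent space of $\mathcal B$ at $S_1$ is $H^\perp$. Each solution is algebraic, so it has a convergent Puiseux expansion

$$\Omega=\sum_{j\ge j_0}A_j(y)\,t^{j/e},$$

with holomorphic coefficients and $A=A_{j_0}$ not identically zero.

We first show that no solution escapes to infinity. Suppose that $j_0<0$. The form

$$\langle\Omega,dS\rangle=d\{\langle\Omega,S\rangle-\log\det\Omega-\langle\Omega,L(\Omega)\rangle/2\}$$

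is closed, so $\partial_t\langle\Omega,\partial_{y_k}S\rangle=\partial_{y_k}\langle\Omega,\partial_tS\rangle$ for all $k$. Comparing coefficients of $t^{j_0/e-1}$ shows that $A(y)$ is normal to $\mathcal B$. The leading term of

$$\Omega\{S-L(\Omega)\}=I\tag{4}$$

gives $AL(A)=0$. By continuity of the normal line, $HL(H)=0$. This is impossible because $\langle H,L(H)\rangle>0$. Every solution therefore has a limit at $S_1$, and the limit is invertible by (4).

Now let $\Omega_2$ be the limit of a solution that the loop moves. By the inverse function theorem, $\Omega_2$ is not regular. Since $y\mapsto\Psi(A_0(y))$ parametrizes $\mathcal B$, the image of $J_{\Omega_2}$ is $H^\perp$, and so $J_{\Omega_2}(H)=0$.

In adapted coordinates at $\Omega_1$, this reads $\Sigma_2H\Sigma_2=H$. Write $H=H_1\oplus0$ with $H_1$ invertible. The symmetric matrix $\Sigma_2$ preserves the range of $H$, so it is block diagonal, and its first block $T$ satisfies $TH_1T=H_1$. Then $(TH_1)^2=H_1^2$, so $TH_1$ commutes with $H_1^2$. By Lemma 1(a), $H_1$ is a polynomial in $H_1^2$. Hence $T$ commutes with $H_1$, and $T^{-1}=T$.

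With $P=(I-T)\oplus0$, it follows that

$$\Omega_1-\Omega_2=P+\Delta,\qquad\Sigma_1-\Sigma_2=P+\Gamma,$$

where $\Delta$ and $\Gamma$ are supported on the second block. Lemma 1(b), which is unaffected by the change of coordinates, gives $L(\Delta)=0$. So $\Psi(\Omega_1)=\Psi(\Omega_2)$ becomes $P+\Gamma+L(P)=0$. Pairing with the complex conjugate $\bar P$ gives $\langle\bar P,P\rangle+\langle\bar P,L(P)\rangle=0$. Both terms are non-negative, so $P=0$, $\Gamma=0$, and $\Omega_2=\Omega_1$.

Because $\Omega_1$ is a fold, exactly two solutions converge to it, and the loop exchanges them. Their difference is asymptotically proportional to $H$, whose entries in the original coordinates are all non-zero. □

Call two solutions *linked* if they are equal, or if their transposition is conjugate in $G$ to the one in Lemma 2. This is a $G$-invariant equivalence relation, because $(a\,c)=(b\,c)(a\,b)(b\,c)$. By transitivity of $G$, its classes have a common size $\kappa$. The group $G$ contains every permutation supported on one class. By analytic continuation, distinct linked solutions differ in every entry.

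Using local inverses of $\Psi$, the relation extends to any two regular points with the same image, even one in $\mathcal D$. Whether such a pair is linked is locally constant.

**Lemma 3.** *If $M$ has rank at least two, then $\kappa\ge K(M)$.*

*Proof of Lemma 3.* We exhibit $K(M)$ regular solutions at a diagonal $S$ and show that they are linked.

*Step 1: the solutions.* For a matching $\mu$, let $\mathcal Y_\mu$ consist of the block diagonal matrices with a $2$ by $2$ block of determinant $1/m_{ij}$ at each $\{i,j\}\in\mu$ and a non-zero $1$ by $1$ block at every other index. It is irreducible of dimension $p$. On a $1$ by $1$ block, $\Psi$ gives $s_{ii}=1/\omega_{ii}+m_{ii}\omega_{ii}$. On a $2$ by $2$ block it gives

$$s_{ij}=0,\qquad s_{ii}=m_{ii}\omega_{ii}+m_{ij}\omega_{jj},\qquad s_{jj}=m_{ij}\omega_{ii}+m_{jj}\omega_{jj}.\tag{5}$$

These equations determine $\omega_{ii}$ and $\omega_{jj}$, and then $\omega_{ij}^2=\omega_{ii}\omega_{jj}-1/m_{ij}$. A generic diagonal $S$ thus has $2^{|\mu|+u(\mu)}$ preimages in $\mathcal Y_\mu$, each with off-diagonal support $\mu$. This gives $K(M)$ distinct solutions.

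At a block diagonal point, $J_\Omega$ splits into one piece for each block and a cross piece

$$X\mapsto\Sigma_\alpha X\Sigma_\beta-M_{\alpha\beta}\circ X\tag{6}$$

for each pair of blocks $\alpha,\beta$. A $1$ by $1$ piece is invertible if $m_{ii}\omega_{ii}^2\ne1$. A $2$ by $2$ piece is invertible if $\omega_{ij}\neq0$: then $s_{ij}=\omega_{ij}(m_{ij}-1/\det\Omega_\alpha)$ vanishes to first order on $\{\det\Omega_\alpha=1/m_{ij}\}$, and (5) is locally invertible on that surface.

For any fixed invertible $\Sigma_\alpha$, the piece (6) is invertible for a generic block $\beta$ of either type. Indeed, if $\Sigma_\beta$ is diagonal, (6) multiplies column $j$ by $\sigma_{jj}\Sigma_\alpha-\mathrm{diag}(m_{ij}:i\in\alpha)$, which is singular for only finitely many $\sigma_{jj}$. Hence all $K(M)$ solutions are regular for $S$ in a dense Zariski open set $\mathcal O$ of diagonal matrices.

*Step 2: points where solutions meet.* Let $\alpha$ be either $\{i\}$ with $m_{ii}>0$, or an edge $\{i,j\}$ of $\mathcal E$. In the first case put $\Omega_\alpha^*=m_{ii}^{-1/2}$. In the second, let $\Omega_\alpha^*$ be a positive diagonal matrix with

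$$m_{ij}\omega_{ii}\omega_{jj}=1,\qquad m_{ii}\omega_{ii}^2<1,\qquad m_{jj}\omega_{jj}^2<1,$$

which exists because $m_{ij}^2>m_{ii}m_{jj}$. Fix a matching of the remaining indices, let $\Theta$ be a generic block diagonal matrix of the corresponding type, and put $\Omega^*=\Omega^*_\alpha\oplus\Theta$. We claim that any two regular points near $\Omega^*$ with the same image are linked.

If $\Theta$ is replaced by any sufficiently small positive definite matrix with positive entries, then $\rho=1$, so the resulting matrix is a limit of points of $\mathcal R$. Such replacements are Zariski dense, and therefore $\Omega^*\in\bar{\mathcal R}$. By Step 1, $\ker J_{\Omega^*}$ is spanned by one real matrix $H$ supported on $\alpha\times\alpha$. The radial derivative of $\det J_\Omega$ at $\Omega^*$ is a non-zero multiple of $\langle H,\Sigma^*H\Sigma^*\rangle>0$. So the hypersurface of non-regular points is smooth at $\Omega^*$ and coincides there with $\bar{\mathcal R}$.

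Next, $\Omega^*$ is isolated in its fiber. The cross pieces are invertible, so by the implicit function theorem nearby points of the fiber are block diagonal. The block $\Theta$ is regular, and the equation on $\alpha$ has finitely many solutions by the formulas in Step 1.

Thus $\Psi$ restricts to a finite branched covering from a connected neighborhood of $\Omega^*$ onto a ball, branched only over $\mathcal B$. Its sheets are permuted transitively by the loops in the ball that avoid $\mathcal D$, and these are generated by small loops around smooth points of $\mathcal D$. A loop around a component other than $\mathcal B$ fixes these sheets. A loop around $\mathcal B$ acts on the whole fiber as a conjugate of the transposition in Lemma 2. This proves the claim.

*Step 3: linking.* Suppose that $m_{ii}>0$. Consider the pairs of diagonal solutions over $\mathcal O$ that differ only by $\omega_{ii}\leftrightarrow1/(m_{ii}\omega_{ii})$. They form a connected family, which approaches $(\Omega^*,\Omega^*)$ for $\alpha=\{i\}$. By Step 2 every such pair is linked. So all diagonal solutions over a point of $\mathcal O$ are linked.

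Now let $\alpha=\{i,j\}\in\mu$ and $\mu'=\mu\setminus\{\alpha\}$. The corresponding $\Omega^*$ lies in both $\mathcal Y_\mu$ and $\mathcal Y_{\mu'}$, and $\Psi$ maps $\mathcal Y_{\mu'}$ locally isomorphically to the diagonal matrices there. By Step 2, each point of $\mathcal Y_\mu\cap\Psi^{-1}(\mathcal O)$ near $\Omega^*$ is linked to a point of $\mathcal Y_{\mu'}$. By induction on $|\mu|$, it is linked to the diagonal solutions. Since $\mathcal Y_\mu\cap\Psi^{-1}(\mathcal O)$ is connected, the same holds at all of its points. □

The next lemma is a standard Galois argument.

**Lemma 4.** *If $M$ has rank at least two and $\kappa\ge5$, no entry of $\hat\Omega_\lambda(M)$ has a formula of order $k<\kappa$.*

*Proof of Lemma 4.* Take a tower as in the Definition. After moving its base point slightly, all solutions of (2) are holomorphic germs there. Let $E$ be the field they generate over $\mathbb C(S)$, and put $G_j=\mathrm{Gal}(EF_j/F_j)\subset G$. Let $\mathfrak A\subset G_0$ be the alternating group on the class of the estimator. It is perfect and has no proper subgroup of index less than $\kappa$.

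Suppose that $\mathfrak A\subset G_j$. If $u_j$ is transcendental over $F_j$, then $G_{j+1}=G_j$. If $u_j$ has degree at most $k$, then $G_{j+1}$ has index at most $k$ in $G_j$. If $u_j$ is a radical, then $G_{j+1}$ is normal in $G_j$ with cyclic quotient. In each case $\mathfrak A\subset G_{j+1}$.

It remains to consider an exponential or logarithm that is algebraic of degree $n$ over $F_j$. The fields are closed under partial differentiation. For an exponential, $u_j^n/\mathrm{Norm}(u_j)$ has zero derivatives, so $u_j$ is a radical. For a logarithm, $nu_j-\mathrm{Trace}(u_j)$ has zero derivatives, so $u_j\in F_j$.

Thus $\mathfrak A\subset G_m$. Since $\mathfrak A$ moves every entry of the estimator, no entry lies in $F_m$. □

*Proof of Theorem 1.* If $M$ has rank one, then $M=aa'$ with all $a_i>0$. Put $D=\mathrm{diag}(a)^{1/2}$ and $T=D^{-1}SD^{-1}$. Substituting $\Theta=D\Omega D$ reduces (1) to the case $M_{\rm all}$, and

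$$\hat\Omega_\lambda(M)=(2\lambda)^{-1}D^{-1}\{(T^2+4\lambda I)^{1/2}-T\}D^{-1}.$$

This proves (i).

By Lemmas 3 and 4, part (ii) follows once we show that $K(M)\ge2p-1$, which is at least five. An isolated vertex $i$ of $\mathcal E$ has $m_{ii}>0$, because row $i$ is non-zero. A minimal edge cover partitions the other vertices into stars with at least two vertices each. Put $g(1)=2$ and $g(n)=2n-1$ for $n\ge2$. Counting only matchings within these parts shows that $K(M)$ is at least the product of $g$ over the sizes of the parts. Since $g(n)g(n')\ge g(n+n')$, we get $K(M)\ge2p-1$. □

*Proof of Corollary 1.* Each matrix has rank at least two. For (i), use the empty matching. For (ii), $\mathcal E$ is complete and has $p!/\{2^jj!(p-2j)!\}$ matchings with $j$ edges; the term $j=\lfloor p/2\rfloor$ gives the last inequality. For (iii), use all subsets of the matching $\{\{i,i+\lfloor p/2\rfloor\}:i\le\lfloor p/2\rfloor\}$. □

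*Proof of Theorem 2.* Let $\mathcal P$ be the set of penalized pairs $i\le j$. Treat their weights as non-zero complex variables, and let $G^+$ be the monodromy group of (2) when both $S$ and $M$ vary. We show that $G^+$ is doubly transitive. It suffices to show that only one component of

$$\{(\Omega_1,\Omega_2,M):\ \Omega_1\ne\Omega_2,\ \Sigma_1-\Sigma_2=M\circ(\Omega_1-\Omega_2)\}$$

dominates the space of pairs $(S,M)$, which has dimension $N+|\mathcal P|$.

Stratify by the support $\mathcal Q\subset\mathcal P$ of $\Gamma=\Sigma_1-\Sigma_2$, which is non-empty. If $\mathcal Q=\mathcal P$, then $M$ is determined by $(\Sigma_1,\Gamma)$. This stratum is Zariski open in a vector space, so it is irreducible.

Otherwise, $\Omega_1-\Omega_2$ must vanish at an index in $\mathcal P\setminus\mathcal Q$. This is a non-trivial condition on $(\Sigma_1,\Gamma)$, because $\Omega_1-\Omega_2=-\Omega_1\Gamma\Omega_1+O(\|\Gamma\|^2)$ has no zero entry when $\Omega_1$ has positive entries and $\Gamma\neq0$ is small with non-negative entries. The stratum then has dimension at most $(N+|\mathcal Q|-1)+(|\mathcal P|-|\mathcal Q|)$ and cannot dominate.

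Almost all weights are algebraically independent over $\mathbb Q$, and then $M$ has rank at least two. Let $F$ be the field they generate over $\bar{\mathbb Q}$. The Galois groups of (2) over $F(S)$ and $\bar F(S)$ are $G^+$ and $G(M)$, so $G(M)$ is normal in $G^+$. By Lemma 2 it contains a transposition, and by double transitivity it contains all of them. Thus $G(M)$ is the full symmetric group and $\kappa=d(M)\ge K(M)\ge5$. Lemma 4 gives the lower bound on the order. Conversely, each entry has degree at most $d(M)$ over $\mathbb C(S)$. □

*Proof of Theorem 3.* The solutions of (2) are the points where the $N$-dimensional variety $V=\{(\Omega,\Sigma):\Omega\Sigma=I\}$ meets the affine space $\Sigma-M\circ\Omega=S$. For generic $S$ these intersections are transversal. By Bézout's theorem, $d(M)\le\deg V$, with equality if the projective closures do not meet at infinity. A common point at infinity gives $H\ne0$ with $H(M\circ H)=0$.

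We show that almost no $M$ admits such an $H$. For a non-empty set $\mathcal Q$ of pairs $i\le j$, consider the variety of pairs $(H,\Gamma)$ with $H\Gamma=0$ in which both matrices have support exactly $\mathcal Q$. On each smooth stratum where $H$ has constant rank, $\Gamma$ is normal to the matrices of that rank, so $\langle\Gamma,dH\rangle=0$. The stratum is therefore isotropic in a symplectic space of dimension $2|\mathcal Q|$, and has dimension at most $|\mathcal Q|$. The ratios $\gamma_{ij}/h_{ij}$ are unchanged by scaling $(H,\Gamma)$, so they lie in a proper algebraic subset of $\mathbb C^{\mathcal Q}$. Almost all $M$ avoid these finitely many subsets.

To compute $\deg V$, we use the decomposition of polynomials on $\mathbb S^p_{\mathbb C}$ under congruence (Goodman and Wallach, 2009, Section 5.7). After inverting the determinant, it states that the coordinate ring of $V$ is the direct sum, without multiplicity, of the irreducible $GL_p$-modules with highest weights $2a$, where $a_1\ge\dots\ge a_p$ are integers. The highest weight vectors are

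$$h_a=\prod_{j=1}^p\delta_j^{\,a_j-a_{j+1}},$$

where $a_{p+1}=0$ and $\delta_j$ is the $j$th leading principal minor of $\Omega$. Polynomials in $\Omega$ correspond to $a_p\ge0$.

Let $R_t$ be the submodule of functions given by polynomials of degree at most $t$ in $(\Omega,\Sigma)$. Its weights have $\ell_1$ norm at most $2t$. Conversely, $\delta_j/\delta_p$ is a minor of $\Sigma$ of size $p-j$. Splitting $a$ into its positive and negative parts then shows that $h_a\in R_t$ whenever $\sum_i|a_i|\le t$. By Weyl's dimension formula, as $t\to\infty$,

$$\dim R_t=\sum_{\sum|a_i|\le t}\ \prod_{i<j}\frac{2a_i-2a_j+j-i}{j-i}\sim c_p\,t^N\int_{\sum|x_i|\le1}\prod_{i<j}|x_i-x_j|\,dx$$

for a constant $c_p>0$. The left side is asymptotic to $(\deg V)\,t^N/N!$.

Restricting the sum to $a_p\ge0$ counts polynomials in $\Omega$ alone, so the restricted sum is asymptotic to $t^N/N!$. It corresponds to restricting the integral to $x\ge0$. Hence $\deg V$ is the ratio of the two integrals. The integrand is the Jacobian of the spectral decomposition on $\mathbb S^p$, so $\deg V=d_p$.

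Finally, use the volume induced by $\langle\cdot,\cdot\rangle$. Theorem 3.1 of Kabluchko, Prochno and Thäle (2020) gives

$$\mathrm{vol}\{A\in\mathbb S^p:\|A\|_*\le1\}^{2/p^2}\sim\pi^{3/2}e^{1/4}p^{-3/2}.$$

By the multivariate gamma integral, the denominator of $d_p$ equals

$$\frac{1}{N!}\int_{\mathbb S^p_+}e^{-\mathrm{tr}A}\,dA=\frac{(2\pi)^{p(p-1)/4}}{N!}\prod_{j=1}^p\Gamma\Big(\frac{j+1}2\Big).$$

By Stirling's formula, its $2/p^2$ power is asymptotic to $2\pi^{1/2}e^{1/4}p^{-3/2}$. Therefore $d_p^{2/p^2}\to\pi/2$. □
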